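# A Generically Necessary and Sufficient Condition for the Existence of Weakly Maximal Processes in Regular Non-Convex Stochastic Growth Models

Claude

*Autonomous unpublished manuscript*

We study a one-good growth model with changing tastes and technology, arbitrarily dependent shocks, and production functions that need not be concave. Let $m_t$ be the expected welfare weight of date $t$. The economy is assumed regular: stocks are bounded in efficiency units, small stocks are productive, and pure accumulation is contractive on average. Every such economy belongs to a one-parameter family along which the incentive to invest increases. If $\sum_t 1/m_t=\infty$, almost every member of any such family has a weakly maximal process. If the series converges, no member has one, under additional smoothness, interiority and growth conditions. Without discounting, at most countably many members are exceptional. If, in addition, the data are time invariant and the shocks i.i.d., all but countably many members have a catching-up optimal process. The proofs rest on a value-loss inequality that requires no convexity of the technology.

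## 1. Introduction

This paper asks which welfare weights allow a best infinite-horizon plan to exist when neither stationarity nor convexity is available. Mitra and Nyarko (1991) studied the aggregative model with time-dependent data, arbitrary shocks and non-concave production. They proved that the limit of finite-horizon optima is optimal if some feasible process falls short, by a finite total, of the utility of consuming the pure accumulation stock at every date (their Condition E). Write utility at date $t$ as $\theta_tv_t(c)$, with uniformly bounded marginal felicities $v_t'$ on compact sets of positive consumption levels, and put $m_t=E\theta_t$. In a bounded economy in which a positive stock is worth keeping, Condition E forces $\sum_t m_t<\infty$. It therefore says nothing about equal treatment of generations, or about weights that grow with population.

We show that the dividing line is

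$$\sum_{t=0}^\infty \frac1{m_t}=\infty. \tag{1.1}$$

Take a one-parameter family of regular economies (Condition R) in which the parameter raises the incentive to invest (Condition M). Every regular economy lies in such a family. If (1.1) holds, then for almost every parameter the limit of finite-horizon optima is weakly maximal in the sense of Brock (1970). If (1.1) fails, no weakly maximal process exists for any parameter, under a further smoothness, interiority and growth hypothesis (Condition D). Within this class the criterion does not depend on the shape of the production functions, and the law of the shocks enters it only through the numbers $m_t$.

Examples show that exceptional parameters occur, and that weak maximality cannot in general be replaced by the catching-up optimality used by Mitra and Nyarko. For time-invariant data and i.i.d. shocks it can. There we obtain a catching-up optimum, without discounting or concavity of production, for all but countably many parameters.

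For convex economies, existence without discounting goes back to Koopmans (1965), Gale (1967) and Brock (1970), and under uncertainty to Brock and Mirman (1973). Brock and Gale (1969) found the critical discount factor under deterministic technical progress. The series (1.1) has the form of the efficiency criterion of Cass (1972), which was extended by Benveniste and Gale (1975) and Mitra (1979). Mitra and Zilcha (1981) characterize optimal programs with changing tastes and technology. Cass-type criteria test a given path by its supporting prices and rely on the curvature of a concave technology. We borrow their way of summing a quadratic recursion. Here, however, the series is formed from the data, and there need be neither supporting prices nor curvature.

For non-convex economies, Majumdar and Mitra (1982) treat the deterministic, time-invariant, convex-concave case. Dutta (1991) approaches undiscounted stationary problems through discounted ones, and Joshi (1997) studies existence in undiscounted non-stationary multisector models. Zaslavski (2006, 2014) obtains existence for deterministic problems under turnpike hypotheses, or for payoffs that are generic in the sense of Baire category. Removing ties by perturbation is also the idea behind Mañé (1996). We know of no earlier necessary and sufficient condition on the weights for a non-convex, non-stationary stochastic model.

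Our method is to replace the value-loss lemma of convex theory (Radner, 1961) by comparative statics. The optimal processes of neighboring economies are ordered, by the arguments of Topkis (1978). We show that any process suffers a loss proportional to the area it cuts off from this ordered family. Related devices are the fields of extremals of the calculus of variations and the parametric methods of submodular minimization (Bach, 2019). A monotone function of the parameter is steep only on a small set. For most parameters the loss is therefore quadratic, and this supplies the curvature that the technology lacks.

Section 2 describes the model. Section 3 treats finite horizons and states the value-loss inequality. Section 4 contains the existence theorems and the examples. The proofs are in Section 5, with two technical arguments deferred to Section 6.

## 2. The Model

### a) The Environment

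The shock $r_t$ lies in a compact metric space, and $h_t=(r_0,\dots,r_t)$ is the partial history. We fix $h_0$ and let $(r_1,r_2,\dots)$ have an arbitrary law. The symbol $E_t$ denotes integration with respect to a fixed regular conditional distribution of $r_{t+1}$ given $h_t$. All functions of histories are Borel. Assumptions on the data hold at every history, and inequalities between processes hold almost surely.

### b) The Technology and Feasible Processes

Stocks lie in an interval $[0,B]$. An input $x$ at date $t$ yields the output $f_t(x,h_{t+1})$, which we write as $f_t(x)$.

**(T)** For each $t$ and $h_{t+1}$, the map $f_t:[0,B]\to[0,B]$ is continuous and nondecreasing.

A *process* is a sequence $x=(x_t)_{t\ge0}$ in which $x_t$ is a $[0,B]$-valued function of $h_t$. Given the initial stock $y$, its outputs and consumptions are

$$y_0=y,\qquad y_{t+1}=f_t(x_t),\qquad c_t=y_t-x_t .$$

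The process is *feasible* if $c_t\ge0$ for all $t$. We write $x\wedge w$ and $x\vee w$ for the pointwise minimum and maximum of two processes.

### c) Preferences and Optimality Criteria

Utility at date $t$ is $\theta_tv_t(c_t)$, where:

**(U.1)** $\theta_t$ is a positive function of $h_t$, $\theta_0=1$, and $1/\gamma\le\theta_{t+1}/\theta_t\le\gamma$ for some constant $\gamma$.

**(U.2)** $v_t$ is twice continuously differentiable on $(0,\infty)$, with $v_t'>0\ge v_t''$. On each compact subset of $(0,\infty)$, the functions $v_t'$, $1/v_t'$ and $v_t''$ are bounded uniformly in $t$. We set $v_t(0)=v_t(0+)\ge-\infty$.

**(U.3)** $\inf_tv_t'(c)\to\infty$ as $c\downarrow0$.

Assumptions (T) and (U.1)–(U.3) are maintained throughout. Put

$$m_t=E\theta_t,\qquad U_N(x)=E\sum_{t=0}^N\theta_tv_t(c_t).$$

Let $x^*$ be feasible, with every $U_N(x^*)$ finite. It is *optimal* (in the catching-up sense) if

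$$\limsup_{N\to\infty}\,[U_N(x)-U_N(x^*)]\le0$$

for every feasible $x$ from the same initial stock. It is *weakly maximal* if this holds with $\liminf$ in place of $\limsup$.

Random weights accommodate stochastic trends. Suppose that quantities are measured per unit of a productivity index $A_t$, and that total consumption $C$ yields utility $\beta_tC^{1-s}/(1-s)$. Then $\theta_t=\beta_tA_t^{1-s}$.

### d) Regular Economies and Monotone Families

**Condition R:** There are numbers $a\ge0$, $\eta>0$, $\kappa>1$, $\rho\in(0,1)$ and a $C^1$ function $H$ on $[a,B]$ with $H'>0$ such that, for all $t$:

**(R.1)** $f_t(a)\ge a+\eta$ and $f_t(B)\le B-\eta$.

**(R.2)** For $a\le x\le x'\le B$,
$$E_t\big[\theta_{t+1}\big(H(f_t(x'))-H(f_t(x))\big)\big]\le\rho\,\theta_t\big(H(x')-H(x)\big).$$

**(R.3)** For $0\le x\le a$,
$$E_t\big[\theta_{t+1}v_{t+1}'(f_t(a)-a)\big(f_t(a)-f_t(x)\big)\big]\ge\kappa\,\theta_tv_t'(\eta)(a-x).$$

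Such an economy is called *regular*. Its initial stock is always taken in $Y=[a+\eta,B]$. Condition (R.2) says that pure accumulation is a contraction on average, in some scale. Condition (R.3) says that a stock of $a$ is worth keeping; it is vacuous if $a=0$.

*Remarks:* Let $\theta_t=1$ and $v_t=v$.

(i) With $H=\log$, (R.2) holds whenever the elasticity of $f_t$ is at most $\rho$. This allows $f_t(x)-x$ to have any number of peaks.

(ii) Let $v$ be isoelastic and $f_t(x)=r_{t+1}x^b+(1-d)x$, where $0<b<1$, $0<d\le1$, and the shocks lie in a fixed compact subset of $(0,\infty)$. Condition R holds with $H=\log$, $B$ large, $a$ small and $\eta=\inf f_t(a)-a$. Letting $a\to0$ makes $\kappa$ arbitrarily large.

(iii) Let $f$ be a deterministic, $C^1$, convex-concave production function with $f(0)=0$, $f'(0)>1$ and maximum sustainable stock $\bar k<B$. Condition R holds with $a$ small, $\eta=f(a)-a$ and $H'(x)=\exp(K(\bar k-x)^+)$ for large $K$.

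(iv) These examples remain regular when $\theta_{t+1}/\theta_t$ is uniformly close to one. Condition R does exclude undiscounted cake-eating, and undiscounted economies with a threshold below which extinction is unavoidable.

We attach some constants to a regular economy. Choose $\eta_1\in(0,\eta]$ such that

$$\rho H'(x)\le H'(x')\quad\text{whenever } a\le x\le x'\le\min\{x+\eta_1,B\}. \tag{2.1}$$

Put $L=\sup_tv_t'(\eta_1)/\min H'$, and use (U.3) to choose $c_*\in(0,\eta_1)$ with

$$\inf_tv_t'(c_*)>L\max H'. \tag{2.2}$$

Finally, let

$$\pi=\sup_tv_t'(c_*),\qquad \nu=\inf_tv_t'(B),\qquad \alpha=\sup_t\max_{c_*\le c\le B}\frac{-v_t''(c)}{v_t'(c)} .$$

Now let the technology depend on a parameter $\lambda\in I=[0,\bar\lambda]$, $\bar\lambda>0$, with the environment and preferences held fixed.

**Condition M:** The technologies $f^\lambda$ satisfy Condition R with common $a,\eta,\kappa,\rho,H$, and $f_t^\lambda(x)$ is continuously differentiable in $\lambda$. There is $\sigma_0>0$ such that the functions

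$$\chi_t^\lambda(x)=e^{-\alpha f_t^\lambda(x)}\,\frac{\partial f_t^\lambda(x)}{\partial\lambda}$$

are nonnegative and satisfy $\chi_t^\lambda(x')-\chi_t^\lambda(x)\ge\sigma_0(x'-x)$ for $x\le x'$.

We then speak of a *monotone family*. The number $\alpha$ bounds absolute risk aversion, and the condition makes the substitution effect of a rise in $\lambda$ outweigh the income effect. It restricts the direction in which a regular economy is perturbed, but not the economy itself.

**Proposition 2.1 (Embedding):**
Let $f$ be regular. After an arbitrarily small decrease in $\eta$ and $\kappa$ and increase in $\rho$, there is $\bar\lambda>0$ such that

$$f_t^\lambda(x)=f_t(x)+\lambda xe^{2\alpha f_t(x)},\qquad 0\le\lambda\le\bar\lambda,$$

is a monotone family. Here $\alpha$ is computed from the adjusted constants.

## 3. The Finite-Horizon Model

Condition R is assumed in this section. It is convenient to let the planner buy the good at a high price in terms of utility. Let $\hat v_t$ equal $v_t$ on $[c_*,\infty)$, and continue it to the whole real line along its tangent at $c_*$. For any process, feasible or not, put

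$$J_N(x)=E\sum_{t=0}^N\theta_t\hat v_t(c_t).$$

For feasible $x$ we have $U_N(x)\le J_N(x)$, with equality if $c_t\ge c_*$ for all $t\le N$. The first result shows that the option to buy is never used.

**Lemma 3.1 (Finite-Horizon Optima):**
For each $y\in Y$ and each finite $T$ there is a process $x^T$, with $x_t^T=a$ for $t\ge T$, such that:

(i) $x^T$ maximizes $J_T$ among all processes with $x_T=a$;

(ii) its inputs are at least $a$ and its consumptions are at least $c_*$;

(iii) any other maximizer $x$ with values in $[a,B]$ satisfies $x\ge x^T$.

This is the smallest-input construction of Mitra and Nyarko, with terminal stock $a$. Monotonicity in the horizon is the counterpart of their Corollary 3.3.

**Theorem 3.1 (Monotonicity and the Price of Capital):**

(i) $x^T\le x^{T+1}$. The *limit process* $x^\infty=\lim_Tx^T$ is feasible, with inputs at least $a$ and consumptions at least $c_*$.

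(ii) For $T\le\infty$, every finite $N\le T$ and every process $x$,

$$J_N(x)-J_N(x^T)\le\pi E\big[\theta_N(x_N^T-x_N)^+\big]. \tag{3.1}$$

(iii) In a monotone family, $x^T$ is nondecreasing in $\lambda$ for each $T\le\infty$.

The next theorem is our main tool. Fix a monotone family, $y\in Y$ and $T\le\infty$. Write $x^\mu$ for the process $x^T$ of the economy with parameter $\mu$, and $J_N^\mu$ for its objective. Define the *value loss* of a process $x$ at date $t$ by

$$\ell_t^\lambda(x)=\int_0^\lambda E\big[\theta_t(x_t^\mu-x_t)^+\big]d\mu+\int_\lambda^{\bar\lambda}E\big[\theta_t(x_t-x_t^\mu)^+\big]d\mu .$$

**Theorem 3.2 (Value Loss without Convexity):**
Under Condition M, let $\sigma=\nu\sigma_0/\gamma$. For every $\lambda\in I$, every finite $N\le T$ and every process $x$,

$$J_N^\lambda(x)-J_N^\lambda(x^\lambda)+\sigma\sum_{t<N}\ell_t^\lambda(x)\le\pi E\big[\theta_N(x_N^\lambda-x_N)^+\big]. \tag{3.2}$$

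## 4. The Infinite-Horizon Model

The following condition is used only for non-existence.

**Condition D:** We have $a>0$ and $\liminf_tm_t^{1/t}<\kappa$. Each $f_t$ is differentiable on $[a/2,B]$, and $f_t'$ is bounded and Lipschitz there, uniformly in the date and the history.

The growth restriction is automatic when $m_t$ grows subexponentially. The embedding of Proposition 2.1 preserves Condition D if $\kappa$ is decreased by a small enough amount.

**Theorem 4.1 (The Existence Criterion):**

(i) Assume Condition M and $\sum_t1/m_t=\infty$. For all $\lambda\in I$ outside a set of Lebesgue measure zero, the limit process is weakly maximal from every $y\in Y$.

(ii) Assume Conditions R and D and $\sum_t1/m_t<\infty$. Then there is no weakly maximal process from any $y\in Y$.

Thus, in a monotone family satisfying Condition D, for almost every $\lambda$ a weakly maximal process exists if and only if (1.1) holds.

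*Remarks:*

(i) In such a family, expected weights of order $t\log t$ are compatible with existence, and weights of order $t(\log t)^2$ are not. With the stochastic trend of Section 2.c), the criterion reads $\sum_t1/(\beta_tEA_t^{1-s})=\infty$. This is a stochastic, non-convex counterpart of the Brock–Gale condition, and it also decides the borderline cases.

(ii) In a regular economy with $a>0$, Condition E implies $\sum_tm_t<\infty$. Indeed, let $k_0=y$ and $k_{t+1}=f_t(k_t)$. Condition E provides a feasible process with $\sum_tE[\theta_t(k_t-c_t)]<\infty$, because $v_t'\ge\nu$ on $(0,B]$. Now $k_t-c_t=x_t+(k_t-y_t)$, and (R.3) gives
$$E[\theta_{t+1}(k_{t+1}-y_{t+1})]\ge(\nu/\pi)E[\theta_t(a-x_t)^+].$$
Since $x_t+(a-x_t)^+\ge a$, the assertion follows.

More can be said when the weights do not tend to infinity. Both parts of the next theorem apply to the undiscounted case $\theta_t=1$, and neither needs smoothness of production in the input.

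**Theorem 4.2 (Undiscounted Economies):**
Assume Condition M.

(i) If $\liminf_tm_t<\infty$, then for all but countably many $\lambda$ the limit process is weakly maximal from every $y\in Y$.

(ii) If $\sup_tm_t<\infty$, then for almost every $\lambda$, every $y\in Y$ and every feasible $x$,

$$\lim_{n\to\infty}\frac1n\sum_{N<n}\big[U_N(x)-U_N(x^\infty)\big]^+=0 .$$

In case (ii), the horizons at which a given rival leads by a given positive amount have density zero. We turn to optimality itself.

**Theorem 4.3 (Optimal Processes):**
Assume Condition R. If $m_t\to0$, the limit process is optimal. If $m_t$ is unbounded and Condition D holds, there is no optimal process from any $y\in Y$.

**Condition S:** The shocks $r_1,r_2,\dots$ are i.i.d., $v_t=v$, $f_t^\lambda(x)=f^\lambda(x,r_{t+1})$, and $\theta_{t+1}=\delta(r_{t+1})\theta_t$ for some function $\delta$.

**Theorem 4.4 (Stationary Economies):**
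Assume Conditions M and S. If $E\delta(r_1)\le1$, then for all but countably many $\lambda$ the limit process is optimal from every $y\in Y$. If $E\delta(r_1)>1$ and Condition D holds, there is no weakly maximal process for any $\lambda\in I$ and $y\in Y$.

The case $\delta=1$ is the undiscounted Brock–Mirman problem with non-concave production. Our last result shows that two qualifications in Theorem 4.1 are necessary.

**Proposition 4.1 (Examples):**
There are deterministic monotone families, with $\theta_t=1$ and satisfying Condition D, such that from the initial stock $B$:

(i) in the first, no weakly maximal process exists at $\lambda=\bar\lambda/2$;

(ii) in the second, no optimal process exists at any $\lambda\in(0,\bar\lambda]$.

By (ii) and Theorem 4.4, no condition on the weights alone characterizes the existence of catching-up optima, even for almost every parameter.

## 5. Proofs

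We begin with three inequalities. First, for any processes $x$ and $w$,

$$J_N(x\vee w)+J_N(x\wedge w)\ge J_N(x)+J_N(w). \tag{5.1}$$

Indeed, production is monotone. At each date the consumptions of $x\vee w$ and $x\wedge w$ therefore lie between those of $x$ and $w$ and have the same sum, and concavity of $\hat v_t$ gives (5.1). The same argument shows that feasible processes are closed under $\vee$ and $\wedge$, and that (5.1) holds for $U_N$ on them.

Second, let $a$ also denote the constant process. Its consumptions $\bar c_t$ are at least $\eta$. Put $\bar p_t=\theta_tv_t'(\bar c_t)$ and $\zeta_t=E[\bar p_t(a-x_t)^+]$. Then

$$J_N(x\vee a)-J_N(x)\ge(\kappa-1)\sum_{t<N}\zeta_t-\zeta_N. \tag{5.2}$$

To see this, use (5.1) and then the tangent inequality at $\bar c_t$. The left side is at least

$$J_N(a)-J_N(x\wedge a)\ge\sum_{t<N}E\big[\bar p_{t+1}\big(f_t(a)-f_t(x_t\wedge a)\big)\big]-\sum_{t\le N}\zeta_t .$$

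By (R.3) and $\theta_tv_t'(\eta)\ge\bar p_t$, the $t$-th term of the first sum is at least $\kappa\zeta_t$. The same proof gives (5.2) for $U_N$ when $x$ is feasible and $U_N(x)$ is finite.

Third, assume Condition M. If $x\le w$ and $\mu\le\lambda$, then

$$\big[J_N^\lambda(w)-J_N^\lambda(x)\big]-\big[J_N^\mu(w)-J_N^\mu(x)\big]\ge\sigma(\lambda-\mu)\sum_{t<N}E[\theta_t(w_t-x_t)]. \tag{5.3}$$

For numbers $k,k'\in[0,B]$ we have

$$\frac{\partial}{\partial\lambda}\hat v_{t+1}\big(f_t^\lambda(k)-k'\big)=\Big[\hat v_{t+1}'\big(f_t^\lambda(k)-k'\big)e^{\alpha f_t^\lambda(k)}\Big]\chi_t^\lambda(k).$$

The bracket is at least $\nu$ and is nondecreasing in $k'$. It is also nondecreasing in $k$, because $\hat v_{t+1}'(c)e^{\alpha c}$ is nondecreasing on $(-\infty,B]$. Hence the derivative at $(w_t,w_{t+1})$ exceeds that at $(x_t,x_{t+1})$ by at least $\nu\sigma_0(w_t-x_t)$. Integrate over $[\mu,\lambda]$, multiply by $\theta_{t+1}\ge\theta_t/\gamma$, take expectations and sum. Since the utility of date 0 does not depend on the parameter, this gives (5.3).

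### Proof of Lemma 3.1:

For $y\in Y$ and $x\in[a,B]$, define recursively

$$V_T(y)=\theta_T\hat v_T(y-a),\qquad Q_t(x)=E_tV_{t+1}(f_t(x)),$$

$$V_t(y)=\max_{a\le x\le B}\{\theta_t\hat v_t(y-x)+Q_t(x)\}.$$

By (R.1) these functions are well defined. By induction they are bounded, continuous in the stock and Borel in $h_t$. The least maximizer $g_t(y)$ is Borel in $(y,h_t)$ by the measurable maximum theorem (see Mitra and Nyarko, 1991, Lemma A.1). It is nondecreasing in $y$, since $\hat v_t(y-x)$ has increasing differences in $(y,x)$.

Let $x^T$ be generated by $g_0,\dots,g_{T-1}$, and set it equal to $a$ from date $T$ on. For any $[a,B]$-valued process with $x_T=a$,

$$J_T(x)=V_0(y)-\sum_{t<T}E\big[V_t(y_t)-\theta_t\hat v_t(y_t-x_t)-Q_t(x_t)\big].$$

So $x^T$ is a maximizer among these processes. Any other maximizer has $x_t\ge g_t(y_t)$ for $t<T$, and (iii) follows by induction on $t$. For an arbitrary process with $x_T=a$, (5.2) gives $J_T(x\vee a)\ge J_T(x)$. This proves (i).

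For (ii), we show by backward induction that

$$V_t(y')-V_t(y)\le L\theta_t\big(H(y')-H(y)\big)\quad\text{for } y<y' \text{ in } Y, \tag{5.4}$$

and that $y-g_t(y)\ge c_*$ for $t<T$. At $t=T$, (5.4) follows from $y-a\ge\eta_1$ and the definition of $L$. Suppose (5.4) holds at $t+1$. Then (R.2) gives

$$Q_t(x')-Q_t(x)\le\rho L\theta_t\big(H(x')-H(x)\big)\quad\text{for } a\le x\le x'\le B. \tag{5.5}$$

If $y-g_t(y)<c_*$, then $g_t(y)>a$. A small reduction of the input gains $\theta_tv_t'(c_*)$ per unit and loses at most $L\theta_t\max H'$ per unit. This contradicts (2.2). Hence $y-g_t(y)\ge c_*$.

Now fix $y<y'$ and put

$$x'=g_t(y'),\quad c'=y'-x',\quad d=\min\{c',\eta_1\},\quad x=\min\{x',y-d\},\quad y''=y+x'-x .$$

Then $d>0$, $a\le x\le x'$ and $y\le y''\le y'$. Either $x=x'$, or else $x=y-d$ and $x'=y''-d$. In both cases (5.5) and (2.1) give

$$Q_t(x')-Q_t(x)\le L\theta_t\big(H(y'')-H(y)\big).$$

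Also $c'-(y-x)=y'-y''$. If $d=c'$, this difference is zero. Otherwise $y-x\ge d=\eta_1$. In both cases

$$\hat v_t(c')-\hat v_t(y-x)\le v_t'(\eta_1)(y'-y'')\le L\big(H(y')-H(y'')\big).$$

Since $x$ is an available choice at $y$, the last two displays give (5.4). From date $T$ on, consumption is at least $\eta$. Q.E.D.

We shall use the following consequence of parts (i) and (iii) of the lemma:

$$w\ge a\ \text{ and }\ J_T(w\wedge x^T)\ge J_T(x^T)\quad\Longrightarrow\quad x^T\le w. \tag{5.6}$$

### Proof of Theorem 3.1:

Let $T$ be finite and $N\le T$. Let $x'$ agree with $x$ before date $N$ and with $x^T$ from date $N$ on. Lemma 3.1(i) gives $J_T(x')\le J_T(x^T)$, and hence $J_N(x')\le J_N(x^T)$. Since $0\le\hat v_N'\le\pi$,

$$J_N(x)-J_N(x')\le\pi E[\theta_N(x_N^T-x_N)^+].$$

This proves (3.1) for finite $T$.

Put $w=x^{T+1}$. By (3.1), $J_T(w\vee x^T)\le J_T(w)$. Then (5.1) and (5.6) give $x^T\le w$. The rest of (i), and (3.1) for $T=\infty$, follow from continuity and bounded convergence.

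For (iii), let $\mu<\lambda$, and let $x$ and $w$ be the $T$-horizon processes at $\mu$ and $\lambda$, with $T$ finite. By (5.3), (5.1) and (3.1),

$$J_T^\mu(x)-J_T^\mu(x\wedge w)\le J_T^\lambda(x)-J_T^\lambda(x\wedge w)\le J_T^\lambda(x\vee w)-J_T^\lambda(w)\le0 .$$

Hence $x\le w$ by (5.6). The inequality is preserved as $T\to\infty$. Q.E.D.

### Proof of Theorem 3.2:

By (5.1),

$$J_N^\lambda(x^\lambda)-J_N^\lambda(x)\ge\big[J_N^\lambda(x^\lambda)-J_N^\lambda(x\wedge x^\lambda)\big]+\big[J_N^\lambda(x^\lambda)-J_N^\lambda(x\vee x^\lambda)\big].$$

The theorem follows from two claims about the brackets.

**Claim 1:** Let $S(\mu)=\sum_{t<N}E[\theta_t(x_t^\mu-x_t)^+]$. The first bracket is at least
$$\sigma\int_0^\lambda S(\mu)\,d\mu-\pi E[\theta_N(x_N^\lambda-x_N)^+].$$

*Proof of Claim 1:* Take a partition $0=\mu_0<\dots<\mu_n=\lambda$. Put $w^{-1}=x\wedge x^\lambda$ and $w^j=w^{-1}\vee x^{\mu_j}$. By Theorem 3.1(iii), $w^j=w^{j-1}\vee x^{\mu_j}$ and $w^n=x^\lambda$. Also $w^j-w^{-1}=(x^{\mu_j}-x)^+$. By (5.1) and (3.1) at the parameter $\mu_j$,

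$$J_N^{\mu_j}(w^j)-J_N^{\mu_j}(w^{j-1})\ge J_N^{\mu_j}(x^{\mu_j})-J_N^{\mu_j}(w^{j-1}\wedge x^{\mu_j})\ge-\pi E[\theta_N(w_N^j-w_N^{j-1})].$$

Write $S_j=S(\mu_j)$ and $S_{-1}=0$. Then (5.3) gives

$$J_N^\lambda(w^j)-J_N^\lambda(w^{j-1})\ge\sigma(\lambda-\mu_j)(S_j-S_{j-1})-\pi E[\theta_N(w_N^j-w_N^{j-1})].$$

Sum over $j=0,\dots,n$. The left side and the terminal terms telescope, and

$$\sum_{j=0}^n(\lambda-\mu_j)(S_j-S_{j-1})=\sum_{j<n}(\mu_{j+1}-\mu_j)S_j .$$

This is a Riemann sum for the monotone function $S$. Refining the partition proves the claim.

**Claim 2:** Let $S(\mu)=\sum_{t<N}E[\theta_t(x_t-x_t^\mu)^+]$. The second bracket is at least $\sigma\int_\lambda^{\bar\lambda}S(\mu)\,d\mu$.

*Proof of Claim 2:* Take $\bar\lambda=\mu_0>\dots>\mu_n=\lambda$. Put $w^{-1}=x\vee x^\lambda$ and $w^j=w^{-1}\wedge x^{\mu_j}$. Now $w^j=w^{j-1}\wedge x^{\mu_j}$, $w^n=x^\lambda$ and $w^{-1}-w^j=(x-x^{\mu_j})^+$. By (5.1) and (3.1),

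$$J_N^{\mu_j}(w^j)-J_N^{\mu_j}(w^{j-1})\ge J_N^{\mu_j}(x^{\mu_j})-J_N^{\mu_j}(w^{j-1}\vee x^{\mu_j})\ge0 .$$

With $S_j=S(\mu_j)$ and $S_{-1}=0$, (5.3) gives

$$J_N^\lambda(w^j)-J_N^\lambda(w^{j-1})\ge\sigma(\mu_j-\lambda)(S_j-S_{j-1}).$$

Sum and refine as before. Q.E.D.

### Proof of Theorem 4.1(i):

To make the exceptional set independent of the initial stock, let $x^\mu$ denote the limit process at parameter $\mu$ from the initial stock $B$. Define the value losses with respect to these processes, and put

$$M_t(\mu)=E[\theta_tx_t^\mu].$$

Each $M_t$ is nondecreasing, with values in $[0,Bm_t]$.

Fix $\lambda$ in the interior of $I$ and $y\in Y$. Let $\tilde x$ be the limit process from $y$ at $\lambda$, and let $x$ be feasible from $y$ at $\lambda$. Put $Z_t(w)=E[\theta_t|w_t-x_t^\lambda|]$ and

$$G_N=U_N(x)-U_N(\tilde x),\qquad D_t=Z_t(x)+Z_t(\tilde x),\qquad e_t=\ell_t^\lambda(x)+\ell_t^\lambda(\tilde x).$$

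Note that $e_t\ge0$ and $D_t\le2Bm_t$.

**Claim:** For all $N$ and $t$, and all $h>0$ with $\lambda\pm h\in I$,

$$G_N\le\pi D_N, \tag{5.7}$$

$$G_N+\sigma\sum_{t<N}e_t\le3\pi(B+D_N), \tag{5.8}$$

$$D_t\le2\big[M_t(\lambda+h)-M_t(\lambda-h)\big]+e_t/h. \tag{5.9}$$

*Proof of the Claim:* Let $J_N$ be computed from $y$ at $\lambda$. We have $G_N\le J_N(x)-J_N(\tilde x)$, so (5.7) follows from (3.1).

Raising the initial stock from $y$ to $B$ raises the objective of any process by an amount in $[0,\pi B]$. Hence (3.2), applied from the stock $B$, gives for every process $w$

$$J_N(w)-J_N(x^\lambda)+\sigma\sum_{t<N}\ell_t^\lambda(w)\le\pi B+\pi Z_N(w).$$

By (3.1) from the stock $y$, $J_N(x^\lambda)-J_N(\tilde x)\le\pi Z_N(\tilde x)$. Therefore

$$J_N(w)-J_N(\tilde x)+\sigma\sum_{t<N}\ell_t^\lambda(w)\le\pi\big(B+Z_N(w)+Z_N(\tilde x)\big).$$

Adding the cases $w=x$ and $w=\tilde x$ gives (5.8).

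Finally, the ordering of the processes $x^\mu$ gives

$$\begin{aligned}\ell_t^\lambda(w)/h&\ge E[\theta_t(x_t^{\lambda-h}-w_t)^+]+E[\theta_t(w_t-x_t^{\lambda+h})^+]\\&\ge Z_t(w)-\big[M_t(\lambda+h)-M_t(\lambda-h)\big].\end{aligned}$$

Adding the same two cases gives (5.9), and the claim is proved.

By Lemma A.1 of the appendix, for almost every $\lambda$ there are a number $K$ and a set $\mathcal T$ of dates such that $\sum_{t\in\mathcal T}1/m_t=\infty$ and

$$|M_t(\mu)-M_t(\lambda)|\le Km_t|\mu-\lambda|\quad\text{for all } t\in\mathcal T,\ \mu\in I .$$

Fix such an interior $\lambda$. Enlarge $K$ so that $\lambda\pm B/(4K)\in I$. For $t\in\mathcal T$ with $D_t>0$, take $h=D_t/(8Km_t)\le B/(4K)$ in (5.9). The first term on the right is then at most $D_t/2$, so

$$e_t\ge\frac{D_t^2}{16Km_t}\qquad(t\in\mathcal T). \tag{5.10}$$

Suppose that $\tilde x$ is not weakly maximal from some $y\in Y$. Then there are a feasible $x$, a number $\varepsilon>0$ and a date $N_0$ with $G_N\ge\varepsilon$ for $N\ge N_0$. By (5.7), $D_N\ge\varepsilon/\pi$ for these $N$. Put $W_N=1+\sum_{t<N}e_t$. By (5.8) there is a constant $C$ such that

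$$W_N\le CD_N\le2BCm_N\qquad(N\ge N_0).$$

For $t\in\mathcal T$ with $t\ge N_0$, (5.10) now gives $W_{t+1}\ge W_t+W_t^2/(16KC^2m_t)$. Hence

$$\frac1{W_t}-\frac1{W_{t+1}}\ge\frac1{16KC^2m_t+W_t}\ge\frac1{(16KC^2+2BC)\,m_t}.$$

The differences on the left are nonnegative at all dates and sum to at most one. Thus $\sum_{t\in\mathcal T}1/m_t<\infty$, a contradiction. Q.E.D.

### Proof of Theorem 4.1(ii):

Let $\tilde x$ be the limit process from $y$. The following two claims use only Conditions R and D. The first is in the spirit of the agreeable plans of Hammond and Mirrlees (1973).

**Claim 1:** If $w$ is weakly maximal, then $U_N(w)\le U_N(\tilde x)$ for all $N$.

*Proof of Claim 1:* If $x$ is feasible and $x_N\ge w_N$, then $U_N(x)\le U_N(w)$. Otherwise the process that follows $x$ before date $N$ and $w$ from date $N$ on would lead $w$ by a positive constant at all later horizons.

Apply this to $x=w\vee a$, and use (5.2) for $U_N$. With $\zeta_t=E[\bar p_t(a-w_t)^+]$ we obtain

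$$\zeta_N\ge(\kappa-1)\sum_{t<N}\zeta_t\quad\text{for all } N .$$

If some $\zeta_t$ is positive, the partial sums grow thereafter by a factor of at least $\kappa$ per period, so $\liminf_N\zeta_N^{1/N}\ge\kappa$. Since $\zeta_N\le\pi am_N$, this contradicts Condition D. Thus $w\ge a$.

Next, $U_T(w\vee x^T)\le U_T(w)$. By (5.1) for $U_T$,

$$J_T(w\wedge x^T)\ge U_T(w\wedge x^T)\ge U_T(x^T)=J_T(x^T).$$

By (5.6), $w\ge x^T$ for all $T$, and so $w\ge\tilde x$. Now (3.1) gives $U_N(w)\le J_N(w)\le J_N(\tilde x)=U_N(\tilde x)$.

**Claim 2:** Let $\mathcal S$ be a set of dates with $\sum_{t\in\mathcal S}1/m_t<\infty$. There are a feasible $x$ and $\varepsilon'>0$ with $U_N(x)-U_N(\tilde x)\ge\varepsilon'$ for all $N\in\mathcal S$.

*Proof of Claim 2:* Let $\tilde c_t$ be the consumptions of $\tilde x$, and put $p_t=\theta_tv_t'(\tilde c_t)$. We have $a\le\tilde x_t\le B-c_*$. Add a small constant, of either sign, to $\tilde x_t$ alone. By (3.1) this cannot increase $J_{t+1}$. Differentiation gives

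$$Ep_t=E[p_{t+1}f_t'(\tilde x_t)]. \tag{5.11}$$

Let $z_t=\varepsilon/m_t$ for $t\in\mathcal S$ and $z_t=0$ otherwise, and put $x_t=\tilde x_t-z_t$. The numbers $1/m_t$ are bounded on $\mathcal S$. For small $\varepsilon$ we therefore have $x_t\ge a/2$ and $c_t\ge c_*/2$ at all dates, so $x$ is feasible. Uniformly in the date and the history,

$$c_t-\tilde c_t=z_t-f_{t-1}'(\tilde x_{t-1})z_{t-1}+O(z_{t-1}^2),$$

where terms with index $-1$ are absent. Taylor's formula, (U.2) and (5.11) give a constant $C$, independent of $t$ and of small $\varepsilon$, such that

$$E\big[\theta_t(v_t(c_t)-v_t(\tilde c_t))\big]\ge z_tEp_t-z_{t-1}Ep_{t-1}-Cm_t(z_t^2+z_{t-1}^2).$$

Sum over $t\le N$, using $m_t\le\gamma m_{t-1}$ and $Ep_N\ge\nu m_N$. For $N\in\mathcal S$,

$$U_N(x)-U_N(\tilde x)\ge\nu\varepsilon-C(1+\gamma)\varepsilon^2\sum_{t\in\mathcal S}\frac1{m_t}.$$

The right side is positive for small $\varepsilon$, which proves Claim 2.

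If $\sum_t1/m_t<\infty$, let $\mathcal S$ consist of all dates. By Claim 1, the process of Claim 2 leads any weakly maximal process by $\varepsilon'$ at every horizon, which is impossible. Q.E.D.

### Proof of Theorem 4.2:

We keep the notation of (5.7)–(5.9).

(i) Choose dates $t_k\to\infty$ along which $m_t$ is bounded. By Helly's selection theorem we may assume that $M_{t_k}$ converges pointwise to a nondecreasing function $M$. Let $\lambda$ be an interior point of $I$ at which $M$ is continuous. This excludes only countably many parameters.

Fix $y\in Y$ and a feasible $x$. If $\sum_te_t=\infty$, then $G_{t_k}\to-\infty$ by (5.8). Otherwise $e_t\to0$, and (5.9) gives

$$\limsup_kD_{t_k}\le2[M(\lambda+h)-M(\lambda-h)]$$

for all small $h>0$. Thus $D_{t_k}\to0$. In both cases, using (5.7) in the second,

$$\limsup_kG_{t_k}\le0. \tag{5.12}$$

This implies weak maximality.

(ii) Extend $M_t$ to the real line by its values at the endpoints of $I$. Put $h_k=2^{-k/2}$ and

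$$\Phi_k(\lambda)=2^{-k}\sum_{t<2^k}\big[M_t(\lambda+h_k)-M_t(\lambda-h_k)\big].$$

Then $\int_I\Phi_k\le2h_kB\sup_tm_t$, which is summable in $k$. Hence $\Phi_k(\lambda)\to0$ for almost every $\lambda$. Fix such an interior $\lambda$, a stock $y\in Y$ and a feasible $x$.

If $\sum_te_t=\infty$, then $G_N\to-\infty$ by (5.8). Otherwise (5.7) and (5.9) give, for large $k$,

$$2^{-k}\sum_{N<2^k}G_N^+\le2\pi\Phi_k(\lambda)+\pi2^{-k/2}\sum_te_t\longrightarrow0 .$$

For $2^{k-1}<n\le2^k$, the average over $N<n$ is at most twice the left side. Q.E.D.

### Proof of Theorem 4.3:

By (3.1), $U_N(x)-U_N(x^\infty)\le\pi Bm_N$ for every feasible $x$. This gives the first statement.

If $m_t$ is unbounded, there is an infinite set $\mathcal S$ with $\sum_{t\in\mathcal S}1/m_t<\infty$. An optimal process is weakly maximal. By the two claims in the proof of Theorem 4.1(ii), some feasible process would lead it by $\varepsilon'$ at every $N\in\mathcal S$, a contradiction. Q.E.D.

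### Proof of Theorem 4.4:

Here $m_t=(E\delta(r_1))^t$. The second statement follows from Theorem 4.1(ii).

Suppose $E\delta(r_1)\le1$, and fix a parameter $\mu$. By backward induction in the proof of Lemma 3.1, the functions $V_t/\theta_t$ and $g_t$ depend only on the stock and on $T-t$.

Start from the stock $B$. The input $x_{t+1}^{T+1}$ is then the date $t$ input of the $T$-horizon solution, computed from the stock $y_1\le B$ and the shocks $r_2,\dots,r_{t+1}$. Policies and production functions are monotone, so replacing $y_1$ by $B$ can only raise this input. Independence gives

$$E[\theta_{t+1}x_{t+1}^{T+1}]\le E\delta(r_1)\,E[\theta_tx_t^T].$$

Letting $T\to\infty$ yields $M_{t+1}(\mu)\le M_t(\mu)$. So the whole sequence $M_t$ converges pointwise, and $m_t\le1$. In the proof of Theorem 4.2(i) we may therefore take $t_k=k$. Then (5.12) says that the limit process is optimal. Q.E.D.

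### Proof of Proposition 4.1:

Let $B=20$ and $a=\eta=1$. Let $v_t=v$ satisfy (U.2) and (U.3), with $v(c)=c$ for $c\ge1$. Choose a $C^2$ function $\varphi:[0,20]\to[6,19]$ with the following properties:

- $0<\varphi'\le2$ everywhere;
- $\varphi'\ge3/2$ on $[0,1]$ and $\varphi'\le1/2$ on $[5,20]$;
- $\varphi(x)-x$ attains its maximum exactly at $x=2$ and $x=3$.

Condition R holds with $\kappa=3/2$, $\rho=1/2$ and any continuous $H'\ge1$ that equals 4 on $[1,5]$ and 1 on $[6,20]$.

Let $\psi(x)=xe^{2\alpha\varphi(x)}$, with $\alpha$ as in Proposition 2.1. Given numbers $q_t\in I$, put

$$f_t^\lambda=\varphi+s_t\psi,\qquad s_t=\lambda-q_t .$$

For small $\bar\lambda$ these functions satisfy (T), since $\min\varphi'>0$. The proof of Proposition 2.1, which allows perturbations of either sign, then shows that they form a monotone family. Condition D also holds. Decrease $\bar\lambda$ so that, for $|s|\le\bar\lambda$, we have $\varphi+s\psi\ge5$ and every maximizer of

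$$\Gamma_s(x)=\varphi(x)+s\psi(x)-x$$

lies in $[1,4]$. None of these choices depends on the sequence $(q_t)$.

Since $\hat v(c)\le c$, every process from the stock $B$ satisfies

$$J_N(x)\le B+\sum_{t<N}\Gamma_{s_t}(x_t)-x_N .$$

If all inputs lie in $[1,4]$, then all consumptions are at least 1, and both sides equal $U_N(x)$. By Lemma 3.1(i), $x_t^T$ maximizes $\Gamma_{s_t}$ for $t<T$, and hence so does $x_t^\infty$. If $s_t>0$, strict monotonicity of $\psi$ gives $x_t^\infty\ge3$, and moreover

$$\Gamma_{s_t}(x_t^\infty)-\Gamma_{s_t}(2)\le s_t\psi(B).$$

Suppose that $\mathcal S$ is a set of dates on which $s_t>0$, with $\psi(B)\sum_{t\in\mathcal S}s_t\le1/2$. Let $x_t=2$ on $\mathcal S$ and $x_t=x_t^\infty$ elsewhere. Then $U_N(x)-U_N(x^\infty)\ge1/2$ for all $N\in\mathcal S$. By Claim 1 in the proof of Theorem 4.1(ii), $x$ has at least this lead over any weakly maximal process.

For (i), take $q_t=(1-2^{-t})\bar\lambda/2$ and $\lambda=\bar\lambda/2$. Then $\mathcal S$ can contain all large dates, so no weakly maximal process exists.

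For (ii), take $(q_t)$ dense in $I$. For every $\lambda>0$ the set $\mathcal S$ can be chosen infinite, so no optimal process exists. Q.E.D.

## 6. Appendix

We write $|F|$ for the Lebesgue measure of $F$. We use the Hardy–Littlewood maximal inequality (Rudin, 1987, Theorem 7.4): if $\xi$ is a finite Borel measure on $\mathbb R$ and $s>0$, then the set of $\lambda$ such that $\xi((\lambda-h,\lambda+h))>2hs$ for some $h>0$ is open and has measure at most $3\xi(\mathbb R)/s$.

**Lemma A.1:**
Let $M_t:I\to[0,Bm_t]$ be nondecreasing for each $t$, and let $\sum_t1/m_t=\infty$. For almost every $\lambda\in I$ there are a number $K$ and a set $\mathcal T$ of dates such that $\sum_{t\in\mathcal T}1/m_t=\infty$ and

$$|M_t(\mu)-M_t(\lambda)|\le Km_t|\mu-\lambda|\quad\text{for all } t\in\mathcal T,\ \mu\in I. \tag{6.1}$$

*Proof:* Extend $M_t$ by its endpoint values, and let $\xi_t$ be its Stieltjes measure, which has mass at most $Bm_t$. Let $O_t^K$ be the set of $\lambda$ such that $\xi_t((\lambda-h,\lambda+h))>Km_th$ for some $h>0$. Then $|O_t^K|\le6B/K$, and the inequality in (6.1) holds at date $t$ whenever $\lambda\notin O_t^K$. Put

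$$\Sigma_K(\lambda)=\sum_{t:\ \lambda\notin O_t^K}\frac1{m_t}.$$

It suffices to show that the Borel set

$$F=\{\lambda\in I:\Sigma_K(\lambda)<\infty\text{ for every positive integer }K\}$$

is null. Suppose not, and choose $K$ with $6B/K\le|F|/4$. There is a Borel set $F'\subset F$, with $|F'|\ge|F|/2$, on which $\Sigma_K$ is bounded. But

$$\int_{F'}\Sigma_K(\lambda)\,d\lambda=\sum_t\frac{|F'\setminus O_t^K|}{m_t}\ge\frac{|F|}4\sum_t\frac1{m_t}=\infty,$$

a contradiction. Q.E.D.

### Proof of Proposition 2.1:

Choose $\rho'\in(\rho,1)$ and $1<\kappa'<\kappa''<\kappa$. By (U.2), every $\eta'<\eta$ close enough to $\eta$ satisfies $\kappa'v_t'(\eta')\le\kappa''v_t'(\eta)$ for all $t$. Compute $\alpha$ from $a,\eta',\rho',H$, and write

$$f_t^\lambda(x)=\Xi_\lambda(x,f_t(x)),\qquad\Xi_\lambda(x,s)=s+\lambda xe^{2\alpha s}.$$

As $\lambda\to0$, $\Xi_\lambda$ converges in $C^1([0,B]^2)$ to the map $(x,s)\mapsto s$. For small $\lambda\ge0$, (T) follows from (R.1). The remaining estimates hold for small $\lambda$ of either sign, uniformly in the date and the history.

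Condition (R.1) holds with $\eta'$. Given $\varepsilon>0$, for small $|\lambda|$ and $a\le x\le x'\le B$, the bounds on the partial derivatives of $H\circ\Xi_\lambda$ give

$$H(f_t^\lambda(x'))-H(f_t^\lambda(x))\le(1+\varepsilon)\big[H(f_t(x'))-H(f_t(x))\big]+\varepsilon\big[H(x')-H(x)\big].$$

So (R.2) holds with $\rho'$ as soon as $(1+\varepsilon)\rho+\varepsilon\gamma\le\rho'$.

Similarly, for $x\le a$,

$$f_t^\lambda(a)-f_t^\lambda(x)\ge(1-\varepsilon)\big(f_t(a)-f_t(x)\big)-\varepsilon(a-x),$$

and $v_{t+1}'(f_t^\lambda(a)-a)\ge(1-\varepsilon)v_{t+1}'(f_t(a)-a)$. The left side of (R.3) for $f^\lambda$ is therefore at least

$$\Big[(1-\varepsilon)^2\kappa v_t'(\eta)-\varepsilon\gamma\sup_\tau v_\tau'(\eta')\Big]\theta_t(a-x).$$

For small $\varepsilon$ the bracket is at least $\kappa''v_t'(\eta)\ge\kappa'v_t'(\eta')$. So (R.3) holds with $\kappa'$ and $\eta'$.

Finally, $\chi_t^\lambda(x)=X(x,f_t(x))$, where $X(x,s)=xe^{\alpha s-q}$ and $q=\alpha\lambda xe^{2\alpha s}$. For small $|\lambda|$ we have $|q|\le1/2$ on $[0,B]^2$. Then

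$$\frac{\partial X}{\partial x}=e^{\alpha s-q}(1-q)\ge\tfrac12e^{-1/2},\qquad\frac{\partial X}{\partial s}=\alpha X(1-2q)\ge0 .$$

Since $f_t$ is nondecreasing, Condition M holds with $\sigma_0=\tfrac12e^{-1/2}$. Q.E.D.
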